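\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand*{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\hN}{\hat{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{An entropy-transport inequality\\ for quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two analog signals can be arbitrarily close in mean square while their differential entropies are arbitrarily far apart. We show that this cannot happen for bosonic systems. For every finite-energy joint state of two $n$-mode systems, the difference of their von Neumann entropies is at most the quadratic transport cost between them. The bound involves neither the number of modes nor the energy, and its constant is optimal. It persists when an arbitrary side system is included in the subtracted entropy. A weighted version is saturated by every two-mode squeezed vacuum with loss on one arm.

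These inequalities are converses for lossy quantum compression without entanglement assistance, with the transport cost as distortion. For a thermal source of any photon number, we determine the rate-distortion function exactly on an explicit interval of low distortions. For sufficiently hot sources, a beam splitter followed by lossless compression is optimal if it discards a fixed mean number of photons below one per mode, and suboptimal if that number is above one. For every finite-energy single-mode source we obtain a quantum Shannon lower bound. If the source is a mixture of displaced thermal states with $N\geq 5$ photons, this bound is accurate to a quarter of a bit for all distortions between $(\sqrt{N+1}-\sqrt N)^2$ and $N+1$. We do not determine the whole curve exactly.
\end{abstract}
\tableofcontents

\section{Introduction}
\subsection{The classical inequality: formulation}
Shannon used the entropy power for two purposes~\cite{Shannon48}: to bound the capacity of a noisy channel, and to bound the rate needed to describe an analog source approximately. The second use rests on a relation between entropy and mean-square error. Let $X$ be a random vector in~$\mathbb{C}^n$ with differential entropy~$h(X)$, taken with respect to the measure $d^{2n}x/\pi^n$. Let $Y$ be a discrete approximation of~$X$ with Shannon entropy~$H(Y)$. Then
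\begin{align}
h(X)-H(Y)\leq n\Big(1+\log\frac{W}{n}\Big)\qquad\textrm{where}\qquad W=\mathbb{E}|X-Y|^2\ .\tag{cET}\label{eq:cET}
\end{align}
All logarithms are natural. Inequality~\eqref{eq:cET} is the Shannon lower bound on the rate-distortion function. It is attained whenever the source contains enough additive Gaussian noise.

Discreteness of~$Y$ is essential here. If both variables have densities, then $h(X)-h(Y)$ can be arbitrarily large for arbitrarily small~$W$. Bounds on this difference, such as the HWI inequality of Otto and Villani~\cite{OttoVillani} or the continuity estimate of Polyanskiy and Wu~\cite{PolyanskiyWu}, therefore contain a Fisher information or a regularity constant.

\subsection{The quantum inequality: formulation}
The channel-coding side of this theory has a well-developed bosonic counterpart. K\"onig and Smith~\cite{KS} proved entropy power inequalities for two independent fields meeting at a beam splitter. Their result was extended in~\cite{DMG}, and the sharp photon-number form was recently obtained in~\cite{EPnI}. Our subject is the source-coding side, where the two fields are correlated and may be entangled.

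Let $R$ and $B$ be systems of $n$~modes each, in a joint state~$\omega$ of finite energy. The mean-square error is replaced by
\begin{align}
W(\omega)=\frac12\sum_{j=1}^n\tr\omega\left[(Q^B_j-Q^R_j)^2+(P^B_j+P^R_j)^2\right]\ .\label{eq:cost}
\end{align}
This is the Einstein--Podolsky--Rosen variance. Up to normalization, it is also the quadratic transport cost of De Palma and Trevisan~\cite{DPT}. We show that for every extension of~$\omega$ to a further system~$C$,
\begin{align}
S(R)-S(BC)\leq n\,\varphi\Big(\frac{W(\omega)}{n}\Big)\leq W(\omega)\ ,\qquad
\varphi(D)=\begin{cases}D&\textrm{if }D\leq 1\\ 1+\log D&\textrm{if }D\geq 1\ .\end{cases}\tag{qET}\label{eq:qET}
\end{align}
Thus Shannon's expression remains valid down to the vacuum noise level $D=1$, and below that level it is replaced by its tangent. The slope of this tangent cannot be improved. Taking $C$ trivial and exchanging the two systems gives
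\begin{align*}
|S(R)-S(B)|\leq W(\omega)\ .
\end{align*}
Since $S(BC)$ can be much smaller than~$S(B)$, the presence of~$C$ is a real strengthening. It is what allows us to treat arbitrary decoders.

Known continuity bounds for the entropy of bosonic states in trace distance depend on an energy constraint~\cite{Winter16}, and those in the quantum Wasserstein distance of order one depend on the local dimension~\cite{DMTL}. No such parameter appears in~\eqref{eq:qET}. One should note that the cost~\eqref{eq:cost} is always strictly positive, even when the two marginals agree. Giedke et al.~\cite{Giedke} used the same cost to bound the entanglement of pure states from below. For pure states the difference $S(R)-S(B)$ vanishes, so their result is of a different kind.

We also prove a weighted version. Let $\theta_N$ be the thermal state with mean photon number~$N$, whose entropy is $g(N)=(N+1)\log(N+1)-N\log N$. For $0<m\leq N$ and $\kappa=\sqrt{m/(N+1)}$, the relative entropies of the two marginals obey
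\begin{align}
S(\omega_B\|\theta_m^{\otimes n})-S(C|B)\leq S(\omega_R\|\theta_N^{\otimes n})+\frac{\log\kappa^{-2}}{1-\kappa^2}\,W_\kappa(\omega)\ .\tag{qET$'$}\label{eq:qETp}
\end{align}
Here $S(C|B)=S(BC)-S(B)$, and $W_\kappa$ is the cost~\eqref{eq:cost} with the quadratures of~$R$ multiplied by~$\kappa$. This is a data processing inequality with an error term that is linear in the cost. It is saturated by a two-mode squeezed vacuum with $N$~photons per arm, after one arm has been attenuated to $m$~photons.

\subsection{Consequences for lossy compression}
Quantum rate-distortion theory was initiated by Barnum~\cite{Barnum}. It asks for the least rate~$\cR(D)$ of quantum memory that preserves a source, together with its entanglement with a reference, up to distortion~$D$. In finite dimensions and without assistance, the answer is a regularized entanglement of purification~\cite{DHW}, which involves an optimization over unboundedly many copies. Lower bounds come from granting free entanglement or free classical communication~\cite{DHW,WDHW}. For Gaussian sources, Chen and Wang~\cite{ChenWang} evaluated Barnum's coherent-information bound, and Garmaroudi, Pradhan and Chen~\cite{GPC} treated classical outputs.

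We take the cost per mode as the distortion, and obtain the following results in Section~\ref{sec:rd}.
\begin{enumerate}[(i)]
\item For the thermal source~$\theta_N$ with any $N>0$,
\begin{align*}
\cR(D)=g\big((\sqrt{N+1}-\sqrt D)^2\big)
\end{align*}
on an explicit interval that begins at the distortion $D_0(N)=(\sqrt{N+1}-\sqrt N)^2$ of perfect transmission. The optimal code attenuates the field and compresses what remains. For large~$N$, this code stops being optimal when it discards one photon per mode.
\item Every finite-energy single-mode source~$\rho$ satisfies $\cR(D)\geq S(\rho)-\varphi(D)$.
\item Suppose in addition that $\rho$ is a mixture of displaced copies of~$\theta_N$, with a not necessarily Gaussian mixing distribution. Then the bound in~(ii) is accurate to $5D^3/12$ if $D\leq1$ and $N\geq D+1+1/D$. It is accurate to a quarter of a bit on all of $[D_0(N),N+1]$ if $N\geq5$.
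\end{enumerate}
These results fall short of an exact formula at all distortions. Outside the interval in~(i), we do not know whether the codes of Section~\ref{sec:codes} are optimal.

\subsection{The classical inequality: proof sketch}
The usual proof of~\eqref{eq:cET} bounds the conditional entropy $h(X|Y)$ by the maximum entropy principle. One can imitate it by heterodyning~$R$ and applying Holevo's bound. This produces $g(D)$ in place of~$\varphi(D)$, which has the wrong order $D\log(1/D)$ at small distortion. The following arrangement of the classical proof is a better guide. Let $p$ be the distribution of~$Y$, and fix $t>0$.
\begin{enumerate}[(i)]
\item{\bf A kernel:} Put $T(x,y)=e^{-|x-y|^2/t}$, so that $-\mathbb{E}\log T(X,Y)=W/t$.
\item{\bf A term is at most the sum:} We have $p(y)T(x,y)\leq\tau(x)$, where $\tau(x)=\sum_{y'}p(y')T(x,y')$. Taking logarithms and expectations gives $-\mathbb{E}\log\tau(X)\leq H(Y)+W/t$.
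\item{\bf Normalization:} The function $\tau$ has integral~$t^n$, so $h(X)\leq-\mathbb{E}\log\tau(X)+n\log t$.
\end{enumerate}
The choice $t=W/n$ yields~\eqref{eq:cET}.

\subsection{The quantum inequality: proof elements}
Each of these steps has an operator version.
\begin{enumerate}[(i)]
\item{\bf Separable kernels:} Let $H$ be the observable in~\eqref{eq:cost}. For $t\geq1$, the operator $T=e^{-H/t}$ is an integral of positive product operators. The restriction $t\geq1$ is the origin of the linear part of~$\varphi$.
\item{\bf The reduction criterion:} A separable operator is dominated by its own partial trace~\cite{Horodecki,CAG}. Plenio, Virmani and Papadopoulos~\cite{PVP} combined this fact with operator monotonicity of the logarithm to bound the relative entropy of entanglement. We use the same two tools, but apply them after filtering~$T$ with the square root of the state of~$BC$. The filter is what brings $S(BC)$ into the inequality.
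\item{\bf A conserved charge:} The kernels commute with the difference of the photon numbers of~$R$ and~$B$. Multiplying by an exponential of this difference preserves separability and changes $\log T$ in a known way. For the right exponent, every estimate becomes an equality on a lossy two-mode squeezed vacuum. This gives~\eqref{eq:qETp}.
\end{enumerate}
The argument involves no differentiation of entropies, and needs no regularity beyond finite mean energy.

\section{Basic definitions}
\subsection{Bosonic modes}
We refer to~\cite{Weedbrook} for standard facts about Gaussian states. The annihilation operators of $R$ and~$B$ are $r_j=(Q_j^R+iP^R_j)/\sqrt2$ and $b_j=(Q^B_j+iP^B_j)/\sqrt2$. The total photon numbers are $\hN_R$ and~$\hN_B$. A state has \emph{finite energy} if these have finite expectation, in which case $S(R)$ and $S(B)$ are finite. The side system~$C$ has an arbitrary separable Hilbert space and is subject to no constraint. We write $\av{A}=\tr\omega A$, and $\rho^T$ for the transpose in the Fock basis.

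For $\alpha\in\mathbb{C}^n$, let $\sD(\alpha)$ be the displacement operator and $\ket\alpha=\sD(\alpha)\ket0$ the coherent state. We abbreviate $d\alpha=d^{2n}\alpha/\pi^n$, so that $\int\proj\alpha\,d\alpha=I$. We have $\proj\alpha^T=\proj{\bar\alpha}$ and
\begin{align}
w^{\hN/2}\ket\alpha=e^{(w-1)|\alpha|^2/2}\ket{\sqrt w\,\alpha}\ ,\qquad \bra\alpha w^{\hN}\ket\alpha=e^{(w-1)|\alpha|^2}\qquad\textrm{for }w\geq0\ .\label{eq:coherent}
\end{align}
Here $0^{\hN}$ means the vacuum projector. A bounded operator is determined by its expectations in coherent states. Equivalently, the projectors~$\proj\alpha$ span a dense subspace of the trace class.

The channel that adds $t$ photons of Gaussian noise per mode is
\begin{align*}
\cN_t(\sigma)=t^{-n}\int e^{-|\xi|^2/t}\,\sD(\xi)\sigma\sD(\xi)^\dagger\,d\xi\ .
\end{align*}
This is the diffusion semigroup of~\cite{KS} at time~$2t$. The thermal state is $\theta_N=\cN_N(\proj0)=e^{-g'(N)\hN}/(N+1)$, where $g'(N)=\log(1+1/N)$. We will use the two expressions
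\begin{align}
g(N)=Ng'(N)+\log(N+1)=1+\int_0^1\log(N+u)\,du\ .\label{eq:g}
\end{align}

\subsection{The transport cost: definition}
The operators $Z_j=b_j-r_j^\dagger$ commute with each other and with their adjoints. The observable in~\eqref{eq:cost} is $H=\sum_jZ_j^\dagger Z_j$. More generally, we set
\begin{align*}
W_\kappa(\omega)=\sum_{j=1}^n\av{(b_j-\kappa r_j^\dagger)^\dagger(b_j-\kappa r_j^\dagger)}\ ,\qquad W=W_1\ .
\end{align*}
The canonical purification of a single-mode state~$\rho$ on~$A$ is $\ket{\psi_\rho}=\sum_i\ket i_R\otimes\rho^{1/2}\ket i_A$. Its marginal on~$R$ is~$\rho^T$. For $\rho=\theta_V$ it is the two-mode squeezed vacuum. Given $0\leq m\leq V$ with $V>0$, let $\omega_{V,m}$ be the state on~$RB$ obtained from it by mixing~$A$ with the vacuum at a beam splitter of transmissivity~$m/V$. Its marginals are $\theta_V$ and~$\theta_m$, and $\av{br}=\sqrt{m(V+1)}$. Hence
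\begin{align}
W_\kappa(\omega_{V,m})=\big(\kappa\sqrt{V+1}-\sqrt m\big)^2\ .\label{eq:gausscost}
\end{align}

\subsection{Lossy compression: definition}
Let $\rho$ be a finite-energy state of one mode. A code of length~$n$ and size~$K$ consists of an encoding channel from $A^n$ to~$\mathbb{C}^K$ and a decoding channel from $\mathbb{C}^K$ to the $n$~modes of~$B$. Both channels are arbitrary. No entanglement is shared, and any classical message counts towards~$K$. If $\omega$ is the result of applying the code to~$\ket{\psi_\rho}^{\otimes n}$, its distortion is~$W(\omega)/n$. The \emph{rate-distortion function}~$\cR(D)$ is the infimum of $\limsup_n\frac1n\log K$ over sequences of codes with $\limsup_n W(\omega)/n\leq D$.

\section{An entropy inequality for separable kernels}
We begin with a form of operator monotonicity of the logarithm that is convenient in infinite dimensions.

\begin{lemma}\label{lem:log}
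Let $T$ and $\Delta$ be bounded positive operators with $\Delta^{1/2}T\Delta^{1/2}\leq I$. Let $\omega$ be a state in which $|\log T|$ and $|\log\Delta|$ have finite expectation. Then $\av{\log\Delta}\leq-\av{\log T}$.
\end{lemma}
\begin{proof}
The operators $XX^\dagger$ and $X^\dagger X$ have the same norm, so $T^{1/2}\Delta T^{1/2}\leq I$. For $s>0$ this gives $T^{1/2}(\Delta+s)T^{1/2}\leq I+sT$. With $Y=T^{1/2}(I+sT)^{-1/2}$ we obtain $Y(\Delta+s)Y\leq I$. The same norm identity now shows that
\begin{align}
T(I+sT)^{-1}=Y^2\leq(\Delta+s)^{-1}\ .\label{eq:resolvent}
\end{align}
For $x>0$ we have
\begin{align*}
\log x=\int_0^\infty\Big(\frac1{1+s}-\frac1{x+s}\Big)ds\ ,\qquad-\log x=\int_0^\infty\Big(\frac1{1+s}-\frac x{1+sx}\Big)ds\ .
\end{align*}
For fixed~$x$, each integrand has constant sign. By the integrability assumption, Fubini's theorem applies when these identities are integrated against the spectral distributions of $\Delta$ and~$T$ in~$\omega$. The claim then follows from~\eqref{eq:resolvent}.
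\end{proof}

By a \emph{separable kernel} we mean an operator on~$RB$ given by a weak integral
\begin{align*}
T=\int\proj{e_x}\otimes\Theta_x\,d\mu(x)\ ,
\end{align*}
where $0\leq\Theta_x\leq I$ and $\int\proj{e_x}\,d\mu(x)$ is bounded. In the next statement $R$ and~$B$ need not be bosonic.

\begin{theorem}[Kernel inequality]\label{thm:kernel}
Let $T$ be a separable kernel, and let $\omega$ be a state on~$RBC$ with $\av{|\log T|}<\infty$. Define
\begin{align}
\tau=\int\tr(\omega_B\Theta_x)\,\proj{e_x}\,d\mu(x)\ .\label{eq:tau}
\end{align}
Then
\begin{align}
-\tr\omega_R\log\tau\leq S(BC)-\av{\log T}\ .\label{eq:kernel}
\end{align}
\end{theorem}
\begin{proof}
We may assume that $\sigma=\omega_{BC}$ has finite entropy. A positive operator is bounded by its trace, so
\begin{align*}
\sigma^{1/2}(\Theta_x\otimes I_C)\sigma^{1/2}\leq\tr(\omega_B\Theta_x)\,I_{BC}\ .
\end{align*}
Tensoring with $\proj{e_x}$ and integrating gives
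\begin{align*}
(I_R\otimes\sigma^{1/2})(T\otimes I_C)(I_R\otimes\sigma^{1/2})\leq\tau\otimes I_{BC}\ .
\end{align*}
For $\epsilon>0$, the bounded operator $\Delta=(\tau+\epsilon)^{-1}\otimes\sigma$ therefore satisfies $\Delta^{1/2}(T\otimes I_C)\Delta^{1/2}\leq I$. The operator $\log(\tau+\epsilon)$ is bounded and $\av{|\log\sigma|}=S(BC)$, so $\av{|\log\Delta|}$ is finite. Lemma~\ref{lem:log} yields
\begin{align*}
-\tr\omega_R\log(\tau+\epsilon)-S(BC)\leq-\av{\log T}\ .
\end{align*}
Now let $\epsilon\to0$ and use monotone convergence.
\end{proof}

\section{Gaussian kernels}
\subsection{The exponential of the transport cost}
\begin{lemma}\label{lem:heat}
Let $t\geq1$ and $\Theta(y)=\sD(y)(1-1/t)^{\hN_B}\sD(y)^\dagger$. Then
\begin{align}
e^{-H/t}=\int\proj\alpha\otimes\Theta(\bar\alpha)\,d\alpha\ .\label{eq:heat}
\end{align}
For this separable kernel, the operator~\eqref{eq:tau} is $\tau=t^n\,\cN_t(\omega_B)^T$.
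\end{lemma}
\begin{proof}
Since $t\geq1$, we have $0\leq\Theta(y)\leq I$. Both sides of~\eqref{eq:heat} are therefore bounded, and it suffices to compare their expectations in product coherent states $\ket a_R\ket{a'}_B$. In such a state, $Z=(Z_1,\ldots,Z_n)$ is a circular complex Gaussian vector with mean $a'-\bar a$ and unit variance per component. The left side thus has expectation
\begin{align*}
\Big(\frac t{t+1}\Big)^n\exp\Big(-\frac{|a'-\bar a|^2}{t+1}\Big)\ .
\end{align*}
By~\eqref{eq:coherent}, the right side has expectation $\int e^{-|\alpha-a|^2}e^{-|\bar\alpha-a'|^2/t}d\alpha$, which is the same number.

Taking expectations in coherent states also shows that $\int\Theta(y)\,dy=t^nI$. Hence $\sigma\mapsto t^{-n}\int\tr(\sigma\Theta(y))\proj y\,dy$ is a channel. It agrees with~$\cN_t$ on coherent states, and therefore everywhere. Transposing gives the formula for~$\tau$.
\end{proof}

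\subsection{Weighting by the photon number difference}
Fix $0<m\leq N$, and introduce the constants
\begin{align}
\kappa^2=\frac m{N+1}\ ,\quad k=g'(m)\ ,\quad k_0=\log\kappa^{-2}\ ,\quad\lambda^2=\frac{m+1}{N+1}\ ,\quad\eta=\frac1{m+1}-\frac1{N+1}\ .\label{eq:constants}
\end{align}
Note that $k_0\geq k$ and $\eta\geq0$. The operators
\begin{align*}
c_j=\frac{r_j-\kappa b_j^\dagger}{\sqrt{1-\kappa^2}}\ ,\qquad d_j=\frac{b_j-\kappa r_j^\dagger}{\sqrt{1-\kappa^2}}
\end{align*}
arise from $(r_j,b_j)$ by a two-mode squeezing unitary. Their total number operators $\hN_c$ and~$\hN_d$ commute, and direct expansion gives
\begin{align}
\hN_c-\hN_d=\hN_R-\hN_B\ ,\qquad\av{\hN_d}=\frac{W_\kappa(\omega)}{1-\kappa^2}\ .\label{eq:charge}
\end{align}

\begin{lemma}\label{lem:weighted}
The operator $T=\exp\big(-(k_0-k)\hN_d-k\hN_c\big)$ is a separable kernel:
\begin{align}
T=\int\proj{e^{-k/2}\alpha}\otimes e^{-\eta|\alpha|^2}\proj{\lambda\bar\alpha}\,d\alpha\ .\label{eq:weighted}
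\end{align}
For every state~$\omega_B$, the corresponding operator~\eqref{eq:tau} satisfies
\begin{align}
\tr\big(\tau\,e^{(k-g'(N))\hN_R}\big)=\Big(\frac{N+1}{m+1}\Big)^n\ .\label{eq:weightedtrace}
\end{align}
\end{lemma}
\begin{proof}
We first show that
\begin{align}
\kappa^{2\hN_d}=\int\proj\alpha\otimes\proj{\kappa\bar\alpha}\,d\alpha\ .\label{eq:unweighted}
\end{align}
Both sides are bounded and factorize over modes, so take $n=1$. In the state $\ket a_R\ket{a'}_B$, the mode~$d$ is in a displaced thermal state with amplitude $\delta=(a'-\kappa\bar a)/\sqrt{1-\kappa^2}$ and thermal photon number $\nu=\kappa^2/(1-\kappa^2)$. Averaging~\eqref{eq:coherent} over a Gaussian distribution gives, for $0\leq w\leq1$,
\begin{align*}
\av{w^{\hN_d}}=\frac1{1+(1-w)\nu}\exp\Big(-\frac{(1-w)|\delta|^2}{1+(1-w)\nu}\Big)\ .
\end{align*}
At $w=\kappa^2$ this equals
\begin{align*}
\frac1{1+\kappa^2}\exp\Big(-\frac{|a'-\kappa\bar a|^2}{1+\kappa^2}\Big)=\int e^{-|\alpha-a|^2-|\kappa\bar\alpha-a'|^2}d\alpha\ ,
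\end{align*}
which proves~\eqref{eq:unweighted}.

By~\eqref{eq:charge}, we have $T=E^{1/2}\kappa^{2\hN_d}E^{1/2}$ between Fock vectors, where $E=e^{-k(\hN_R-\hN_B)}$. According to~\eqref{eq:coherent}, conjugation by~$E^{1/2}$ changes the two amplitudes in~\eqref{eq:unweighted} to $e^{-k/2}\alpha$ and $e^{k/2}\kappa\bar\alpha=\lambda\bar\alpha$. It also multiplies the integrand by the exponential of
\begin{align*}
\big[(e^{-k}-1)+(e^k-1)\kappa^2\big]|\alpha|^2=-\eta|\alpha|^2\ .
\end{align*}
The two sides of~\eqref{eq:weighted} are thus bounded operators with the same matrix elements in the Fock basis.

Finally, \eqref{eq:coherent} shows that the expectation of $e^{(k-g'(N))\hN_R}$ in $\ket{e^{-k/2}\alpha}$ is
\begin{align*}
\exp\big((e^{-g'(N)}-e^{-k})|\alpha|^2\big)=e^{\eta|\alpha|^2}\ .
\end{align*}
This cancels the weight in~\eqref{eq:weighted}. The trace in~\eqref{eq:weightedtrace} is therefore $\int\bra{\lambda\bar\alpha}\omega_B\ket{\lambda\bar\alpha}\,d\alpha=\lambda^{-2n}$.
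\end{proof}

\section{Codes built from beam splitters\label{sec:codes}}
The following codes extract a coarse classical description of the field and attenuate the remainder. The classical stage is a covering argument of the kind used in measurement compression~\cite{Winter04}. Some additional care is needed because the distortion is unbounded.

\begin{theorem}[Achievable rates]\label{thm:achieve}
Let $V>0$ and $\rho=\int\sD(u)\theta_V\sD(u)^\dagger\,dP(u)$, where $P$ is a probability distribution on~$\mathbb{C}$ with finite second moment. Then, for $0\leq m\leq V$,
\begin{align*}
\cR\big((\sqrt{V+1}-\sqrt m)^2\big)\leq S(\rho)-g(V)+g(m)\ .
\end{align*}
\end{theorem}
\begin{proof}
\emph{Covering.} Fix $\delta>0$ and $J=\lceil e^{n(S(\rho)-g(V)+3\delta)}\rceil$. Draw $u^1,\ldots,u^J$ independently from~$P^{\otimes n}$, and put $\rho_i=\sD(u^i)\theta_V^{\otimes n}\sD(u^i)^\dagger$. Then $\mathbb{E}\rho_i=\rho^{\otimes n}$.

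Let $\Pi$ be a typical projector for~$\rho^{\otimes n}$, with rank at most $e^{n(S(\rho)+\delta)}$ and $\tr\Pi\rho^{\otimes n}\to1$. Let $\rho_i'$ be the part of~$\rho_i$ with eigenvalues at most $e^{-n(g(V)-\delta)}$. Its trace does not depend on~$u^i$ and tends to one. Set $X_i=\Pi\rho_i'\Pi$. The gentle measurement lemma gives $\mathbb{E}\|\rho_i-X_i\|_1\to0$. Comparing the trace norm with the Hilbert--Schmidt norm gives
\begin{align*}
\mathbb{E}\Big\|\frac1J\sum_iX_i-\mathbb{E}X_1\Big\|_1\leq\Big(\frac{\tr\Pi\cdot\mathbb{E}\tr X_1^2}J\Big)^{1/2}\leq e^{-n\delta/2}\ .
\end{align*}
Hence $\bar\rho=J^{-1}\sum_i\rho_i$ satisfies $\mathbb{E}\|\bar\rho-\rho^{\otimes n}\|_1\to0$. Choose $L_0>\int|u|^2dP$. The expected fraction of codewords with $|u^i|^2>L_0n$ tends to zero, and we replace these codewords by~$0$. We obtain deterministic codebooks with $|u^i|^2\leq L_0n$ for all~$i$ and $\|\bar\rho-\rho^{\otimes n}\|_1\to0$.

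\emph{The code.} The vector
\begin{align*}
\ket\Psi=J^{-1/2}\sum_i\ket i\ket i\otimes\sD_R(\overline{u^i})\ket{\psi_{\theta_V}}^{\otimes n}_{RA'}
\end{align*}
has marginal $\bar\rho^T$ on~$R$. By Uhlmann's theorem, a channel on~$A^n$ maps $\ket{\psi_\rho}^{\otimes n}$ to a state at trace distance~$o(1)$ from~$\ket\Psi$. The encoder applies this channel, measures the index~$i$, and attenuates each mode of~$A'$ with transmissivity~$m/V$. It then tests whether the total photon number is at most $n(m+\delta)$, and substitutes the vacuum if it is not. By the law of large numbers, the test fails with probability~$o(1)$. The accepted subspace has dimension at most~$e^{ng(m+\delta)}$, because thermal states maximize the entropy at given energy.

The encoder stores~$i$ and the remaining field, so that $K\leq Je^{ng(m+\delta)}$. The decoder displaces the field by~$u^i$. The output~$\omega$ is at trace distance~$o(1)$ from the uniform mixture of the states obtained by applying $\sD_R(\overline{u^i})\otimes\sD_B(u^i)$ to~$\omega_{V,m}^{\otimes n}$. These joint displacements leave~$Z$ unchanged. By~\eqref{eq:gausscost}, the mixture has distortion $(\sqrt{V+1}-\sqrt m)^2$.

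\emph{The distortion.} To conclude that $\limsup_nW(\omega)/n$ is at most this value, it suffices to show that the distributions of~$H/n$ in the states~$\omega$ are uniformly integrable. Put $G=\hN_R+\hN_B+n$. The variable $\hN_R/n$ is an average of independent, identically distributed integrable variables. The variable $\hN_B/n$ has bounded second moment, because a field with $O(n)$~photons is displaced by a vector of squared length~$O(n)$. Hence $G/n$ is uniformly integrable.

We have $0\leq H\leq2G$, and $H$ changes~$G$ by at most two. If $\Pi_L$ projects onto $G\leq Ln$, it follows that $\|H\Pi_L\|\leq2(Ln+2)$. Let $\chi$ purify~$\omega$, and let $\Pi'$ project onto $H>L'n$. Splitting $\chi=(I-\Pi_L)\chi+\Pi_L\chi$ gives
\begin{align*}
\frac{\|H^{1/2}\Pi'\chi\|}{\sqrt n}\leq\Big(\frac{2\av{G(I-\Pi_L)}}n\Big)^{1/2}+\frac{2(L+2)}{\sqrt{L'}}\ .
\end{align*}
The right side can be made small uniformly in~$n$ by choosing first~$L$ and then~$L'$ large. This proves uniform integrability, and the theorem follows as $\delta\to0$.
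\end{proof}

A mixture of displaced copies of~$\theta_N$ is also a mixture of displaced copies of~$\theta_V$ for every $V\leq N$. For such a source, the best saving provided by Theorem~\ref{thm:achieve} is
\begin{align*}
F_N(D)=\sup\big\{g(V)-g(m)\ :\ 0\leq m\leq V\leq N,\ V>0,\ (\sqrt{V+1}-\sqrt m)^2\leq D\big\}\ .
\end{align*}
The following elementary estimates are proved in the Appendix.

\begin{lemma}\label{lem:estimates}
\begin{enumerate}[(i)]
\item If $D>0$ and $N\geq D+1+1/D$, then $F_N(D)\geq D-\frac5{12}D^3$.
\item If $1<D\leq N+1$, then $F_N(D)\geq\varphi(D)-1/D$.
\item If $N\geq5$ and $D_0(N)\leq D\leq N+1$, then $F_N(D)\geq\varphi(D)-(3-2\sqrt2)$.
\end{enumerate}
\end{lemma}
The constant in~(iii) is $0.1715\ldots$, which is less than $\frac14\log2=0.1732\ldots$.

\section{Quantum entropy-transport inequalities}
We now insert the two Gaussian kernels into Theorem~\ref{thm:kernel}. The first gives~\eqref{eq:qET}, with a remainder that compares one marginal to a diffused version of the other.

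\begin{theorem}[Entropy-transport inequality]\label{thm:main}
Let $\omega$ be a state on~$RBC$, where $R$ and~$B$ have $n$~modes each and finite energy. For every $t\geq1$,
\begin{align}
S(R)-S(BC)+S\big(\omega_R^T\,\|\,\cN_t(\omega_B)\big)\leq\frac{W(\omega)}t+n\log t\ .\label{eq:main}
\end{align}
In particular, \eqref{eq:qET} holds. For no $\gamma<1$ and no~$n$ does $S(R)-S(B)\leq\gamma W(\omega)$ hold for all finite-energy states.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:kernel} to $T=e^{-H/t}$, for which $-\av{\log T}=W(\omega)/t$. By Lemma~\ref{lem:heat},
\begin{align*}
-\tr\omega_R\log\tau=S(R)+S\big(\omega_R^T\,\|\,\cN_t(\omega_B)\big)-n\log t\ .
\end{align*}
This proves~\eqref{eq:main}. Dropping the relative entropy and choosing $t=\max\{1,W(\omega)/n\}$ gives~\eqref{eq:qET}.

By Lemma~\ref{lem:estimates}(i) and~\eqref{eq:gausscost}, for every $D>0$ the states~$\omega_{V,m}^{\otimes n}$ with cost at most~$nD$ reach an entropy difference of $n(D-\frac5{12}D^3)$. Letting $D\to0$ proves the last assertion.
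\end{proof}

The observable~$H$ is symmetric under exchanging $R$ and~$B$. Using~\eqref{eq:main} at $t=1$ in both directions gives a statement about the transport distance of~\cite{DPT}.

\begin{corollary}
Let $\rho$ and $\sigma$ be $n$-mode states of finite energy. Let $\mathcal{W}(\rho,\sigma)$ be the infimum of~$W(\omega)$ over states with $\omega_R=\rho^T$ and $\omega_B=\sigma$. Then
\begin{align*}
|S(\rho)-S(\sigma)|\leq\mathcal{W}(\rho,\sigma)\qquad\textrm{and}\qquad S(\rho\|\cN_1(\sigma))+S(\sigma\|\cN_1(\rho))\leq2\,\mathcal{W}(\rho,\sigma)\ .
\end{align*}
\end{corollary}

The second kernel gives~\eqref{eq:qETp}.

\begin{theorem}[Weighted entropy-transport inequality]\label{thm:weighted}
Let $0<m\leq N$ and $\kappa=\sqrt{m/(N+1)}$. Every state~$\omega$ as in Theorem~\ref{thm:main} satisfies
\begin{align}
S(R)-S(BC)\leq g'(N)\av{\hN_R}-g'(m)\av{\hN_B}+n\log\frac{N+1}{m+1}+\frac{\log\kappa^{-2}}{1-\kappa^2}\,W_\kappa(\omega)\ .\label{eq:weightedmain}
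\end{align}
This is equivalent to~\eqref{eq:qETp}. Equality holds for $\omega=\omega_{N,m}^{\otimes n}$ with $C$~trivial.
\end{theorem}
\begin{proof}
We use the constants~\eqref{eq:constants} and the kernel of Lemma~\ref{lem:weighted}. By Theorem~\ref{thm:kernel} and~\eqref{eq:charge},
\begin{align}
-\tr\omega_R\log\tau\leq S(BC)+\frac{k_0}{1-\kappa^2}W_\kappa(\omega)+k\av{\hN_R-\hN_B}\ .\label{eq:stepone}
\end{align}
Put $x=k-g'(N)\geq0$. By~\eqref{eq:weightedtrace}, the operator $\tau$ is trace class. Let $p_j$ and~$q_j$ be the weights of $\omega_R$ and~$\tau$ on the subspace with $j$~photons. Monotonicity of relative entropy under this measurement, followed by Jensen's inequality, gives
\begin{align}
-S(R)-\tr\omega_R\log\tau\geq\sum_jp_j\log\frac{p_j}{q_j}\geq x\av{\hN_R}-\log\sum_jq_je^{xj}\ .\label{eq:steptwo}
\end{align}
The last sum is evaluated in~\eqref{eq:weightedtrace}. Combining~\eqref{eq:stepone} and~\eqref{eq:steptwo} proves~\eqref{eq:weightedmain}. The equivalence with~\eqref{eq:qETp} follows from $-\log\theta_N^{\otimes n}=g'(N)\hN+n\log(N+1)$.

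For $\omega_{N,m}^{\otimes n}$, the cost~$W_\kappa$ vanishes by~\eqref{eq:gausscost}. Both sides of~\eqref{eq:weightedmain} then equal $n(g(N)-g(m))$ by~\eqref{eq:g}.
\end{proof}

\section{The rate-distortion function\label{sec:rd}}
Consider a code of size~$K$ and finite distortion. Since $R$ has finite energy and $b_j=Z_j+r_j^\dagger$, the output~$B$ has finite energy as well. Dilate the decoder to an isometry from $\mathbb{C}^K$ into~$BC$. The resulting state on~$RBC$ satisfies
\begin{align}
S(R)=nS(\rho)\ ,\qquad S(BC)\leq\log K\ .\label{eq:dilation}
\end{align}
Both converses below start from this observation.

\subsection{Exact rates for thermal sources}
Define
\begin{align*}
s(m)=\sqrt{m(m+1)}\,\log\Big(1+\frac1m\Big)=\frac{k/2}{\sinh(k/2)}\ ,\qquad k=g'(m)\ .
\end{align*}
This function increases from $0$ to~$1$. For every $N>0$, the condition $0\leq N-m\leq s(m)$ therefore describes an interval of values of~$m$ that has positive length and ends at $m=N$.

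\begin{theorem}[Rate-distortion function at low distortion]\label{thm:exact}
Let $\rho=\theta_N$ with $N>0$. If $0<m\leq N$ and $N-m\leq s(m)$, then
\begin{align*}
\cR(D)=g(m)\qquad\textrm{at}\qquad D=(\sqrt{N+1}-\sqrt m)^2\ .
\end{align*}
\end{theorem}
\begin{proof}
Achievability is Theorem~\ref{thm:achieve} with $V=N$. For the converse, use the constants~\eqref{eq:constants}. The inequality $\log(1+y)\leq y/\sqrt{1+y}$ for $y\geq0$ and the hypothesis give
\begin{align*}
k_0-k=\log\frac{N+1}{m+1}\leq\frac{N-m}{\sqrt{(N+1)(m+1)}}\leq k\kappa\ .
\end{align*}
Hence $k_0/(1-\kappa^2)\leq k/(1-\kappa)$. Any code has $\av{\hN_R}=nN$ and $S(R)=ng(N)$. Theorem~\ref{thm:weighted}, together with \eqref{eq:g} and~\eqref{eq:dilation}, yields
\begin{align*}
\log K\geq n\log(m+1)+k\av{\hN_B}-\frac k{1-\kappa}W_\kappa(\omega)\ .
\end{align*}
Expanding the squares shows that
\begin{align*}
W_\kappa(\omega)=\kappa W(\omega)+(1-\kappa)\av{\hN_B}-\kappa(1-\kappa)\av{\hN_R+n}\ .
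\end{align*}
After substitution, the unknown output energy cancels:
\begin{align*}
\frac{\log K}n\geq\log(m+1)+k\kappa(N+1)-\frac{k\kappa}{1-\kappa}\cdot\frac{W(\omega)}n\ .
\end{align*}
Since $D=(1-\kappa)^2(N+1)$ and $\kappa^2(N+1)=m$, this can be written as
\begin{align*}
\frac{\log K}n\geq g(m)-\frac{k\kappa}{1-\kappa}\Big(\frac{W(\omega)}n-D\Big)\ .
\end{align*}
This bound holds at every block length, and the converse follows.
\end{proof}

The quantity $N-m$ is the mean number of photons discarded per mode. For hot sources, the limiting value $s(\infty)=1$ in Theorem~\ref{thm:exact} marks an actual transition.

\begin{corollary}[One-photon threshold]
Fix $\nu>0$. Let $\rho=\theta_N$, $m=N-\nu$ and $D=(\sqrt{N+1}-\sqrt m)^2$. For all sufficiently large~$N$, we have $\cR(D)=g(m)$ if $\nu<1$, and $\cR(D)<g(m)$ if $\nu>1$.
\end{corollary}
\begin{proof}
The first claim follows from $s(m)\to1$. For the second, hold $D$ fixed and consider the saving $f(x)=g(y^2-1)-g(x^2)$ with $y=x+\sqrt D$. At $x=\sqrt m$ we have $y^2-x^2=\nu+1$, and so
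\begin{align*}
\frac{f'(x)}2=\Big(\frac1y+\frac1{2y^3}\Big)-\Big(\frac1x-\frac1{2x^3}\Big)+O(x^{-5})=\frac{1-\nu}{2x^3}+O(x^{-5})\ .
\end{align*}
For $\nu>1$ and large~$N$, this is negative. A slightly smaller~$x$ then gives a strictly larger saving, and still satisfies $x^2\leq y^2-1\leq N$. Theorem~\ref{thm:achieve} with $V=y^2-1$ gives a rate below~$g(m)$.
\end{proof}

\subsection{The quantum Shannon lower bound}
\begin{theorem}[Quantum Shannon lower bound]\label{thm:slb}
Every finite-energy single-mode source satisfies $\cR(D)\geq S(\rho)-\varphi(D)$. If $\rho$ is moreover a mixture of displaced copies of~$\theta_N$, then
\begin{align*}
\cR(D)-\big(S(\rho)-\varphi(D)\big)\leq\begin{cases}\frac5{12}D^3&\textrm{if }0<D\leq1\textrm{ and }N\geq D+1+1/D\\[2pt] 1/D&\textrm{if }1<D\leq N+1\\[2pt] \frac14\log2&\textrm{if }N\geq5\textrm{ and }D_0(N)\leq D\leq N+1\ .\end{cases}
\end{align*}
\end{theorem}
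\begin{proof}
The lower bound follows from~\eqref{eq:qET} and~\eqref{eq:dilation}, since $\varphi$ is continuous and increasing. For a mixture of displaced copies of~$\theta_N$, Theorem~\ref{thm:achieve} gives $\cR(D)\leq S(\rho)-F_N(D)$. Now apply Lemma~\ref{lem:estimates}.
\end{proof}

In particular, for a classical signal in a sufficiently strong thermal background, a small distortion~$D$ saves $D+O(D^3)$ nats per mode, whatever the distribution of the signal.

\subsection{A finite-dimensional analog}
Theorem~\ref{thm:kernel} also applies to systems of dimension~$q$. Let $\Phi$ be the projector onto the standard maximally entangled state, and let $de$ be the uniform probability measure on unit vectors. Then
\begin{align*}
q\int\proj e\otimes\proj{\bar e}\,de=\Phi+\frac{I-\Phi}{q+1}\ .
\end{align*}
The $n$-th tensor power of this operator is a separable kernel with $\tr\tau=1$. Hence~\eqref{eq:kernel} becomes
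\begin{align*}
S(R^n)-S(B^nC)\leq\log(q+1)\sum_{j=1}^n\big(1-\tr\Phi\,\omega_{R_jB_j}\big)\ .
\end{align*}
This is a Fano-type inequality with no binary entropy term. Consider the maximally mixed source, with one minus the average entanglement fidelity as distortion. For $0\leq D\leq1$ we obtain
\begin{align*}
\log q-D\log(q+1)\leq\cR(D)\leq(1-D)\log q\ ,
\end{align*}
where the upper bound comes from discarding a fraction~$D$ of the systems. For qubits, the lower bound has slope $-\log3$ at $D=0$. The bound obtained by granting free classical communication~\cite{DevetakBerger,WDHW} has slope~$-2$ there.

\appendix[Proof of Lemma~\ref{lem:estimates}]
Write $m=x^2$ and $V=(x+\sqrt D)^2-1$, so that $(\sqrt{V+1}-\sqrt m)^2=D$. Put $f_x(D)=g(V)-g(m)$. Then $F_N(D)\geq f_x(D)$ whenever $m\leq V\leq N$ and $V>0$.

(i) Take $m=1/D$, so that $V=D+1+1/D$. By~\eqref{eq:g} and convexity of the integrand in~$u$,
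\begin{align*}
f_x(D)=\int_0^1\log\Big(1+\frac{D+1}{1/D+u}\Big)du\geq\log\frac{2+3D+2D^2}{2+D}\ .
\end{align*}
The right side vanishes at $D=0$, and its derivative is
\begin{align*}
1-\frac{5D^2+2D^3}{4+8D+7D^2+2D^3}\geq1-\frac54D^2\ .
\end{align*}
Integration gives the claim.

(ii) Take $m=0$, so that $V=D-1$. By~\eqref{eq:g},
\begin{align}
\varphi(D)-f_0(D)=-\int_0^1\log\Big(1-\frac vD\Big)dv=\sum_{j\geq1}\frac{D^{-j}}{j(j+1)}\leq\frac1D\ .\label{eq:largeD}
\end{align}

(iii) Put $D_*=3-2\sqrt2=(\sqrt2-1)^2$. We distinguish four ranges.

For $D_0(N)\leq D\leq D_*$, the choice $m=V=N$ gives $F_N(D)\geq0\geq\varphi(D)-D_*$.

For $D_*\leq D\leq1$, take $x=1$, so that $1\leq V\leq3$. The function $f_1$ is concave, because $V$ is concave in~$D$ and $g$ is concave and increasing. Hence $D-f_1(D)$ is largest at an endpoint. The endpoint values are $D_*$ and $1-g(3)+g(1)<0.14$.

For $1\leq D\leq4$, take $x=1/3$, so that $7/9\leq V\leq40/9<5$. With $z=D^{-1/2}$, formula~\eqref{eq:g} gives
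\begin{align*}
\varphi(D)-f_{1/3}(D)=g(1/9)-\int_0^1\Big[\log\big(1+z(\tfrac13+\sqrt v)\big)+\log\big(1+z(\tfrac13-\sqrt v)\big)\Big]dv\ .
\end{align*}
This is convex in $z\in[1/2,1]$. Its endpoint values are $1-g(7/9)+g(1/9)<0.15$ and $1+\log4-g(40/9)+g(1/9)<0.16$.

For $4\leq D\leq N+1$, take $x=0$. The series in~\eqref{eq:largeD} decreases with~$D$, and at $D=4$ it equals $1+\log4-g(3)<0.14$.\hfill$\square$

\end{document}
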